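# Truncated Inner Solves Select Strictly Complementary Solutions of Low-Rank SDPs with Unit Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Hu, and Xia attribute the sudden final drop of the residual in their dual Riemannian augmented Lagrangian method (ALM) to a locking effect near a strictly complementary multiplier. We ask whether the method ever gets there. With exact subproblem solves and a rank-one solution it does not, unless it starts there. Truncating the inner solver reverses the answer. Suppose that the SDP has a unique solution, of any rank $r$, and some strictly complementary multiplier. Run the ALM on a Burer–Monteiro factor with at least $r+1$ columns, using a fixed number of short, warm-started gradient steps per subproblem. We prove that from almost every initial point near any KKT point, the iterates converge linearly to a strictly complementary KKT point. The cause is an almost conserved energy, which reflects a negative eigenvalue of the certificate to a positive one. With a safeguard that is invoked only finitely often, the conclusion holds globally with probability one. In rank one, this gives an exact optimality certificate after finitely many iterations.

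## 1. Introduction

We study the semidefinite program (SDP)

$$
\inf_{y\in\mathbb R^m,\ S\in\mathbb S_n} b^\top y\qquad\text{s.t.}\qquad S=\mathcal A^*(y)-C\succeq0,\quad \operatorname{diag}(S)=\mathbf 1, \tag{DSDP}
$$

with a linear map $\mathcal A:\mathbb S_n\to\mathbb R^m$, under two standing assumptions.

**Assumption 1.1.** The operator $\mathcal A\mathcal A^*$ is invertible, and (DSDP) has a unique optimal matrix $S^\star$. Its rank is denoted by $r$.

**Assumption 1.2.** Some KKT pair $(S^\star,X^\star)$ is strictly complementary, that is, $\operatorname{rank}X^\star=n-r$.

The dual solution may be far from unique. Both assumptions hold, with $r=1$, for almost every binary quadratic program (BQP) whose second-order moment relaxation is tight (Proposition 3.3).

Wang, Hu, and Xia [14] solve (DSDP) by `ManiDSDP`, an augmented Lagrangian method (ALM) that uses the Burer–Monteiro factorization $S=YY^\top$ [1]. On BQPs they observe that the computed dual matrix has the largest possible rank. They also observe *residue diving*: the KKT residual falls by many orders of magnitude in one iteration. Their Theorem 6.1 shows that, for $r=1$, the exact ALM locks onto $S^\star$ if its multipliers converge to a strictly complementary one. However, such multipliers form the relative interior of the dual optimal set, and the iteration usually starts outside that set. *Why should it end in the interior rather than on the boundary?*

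The answer depends on how the subproblems are solved. Consider the model problem with zero objective and the single constraint $S=y^2=0$. Its optimal multipliers are $W\ge0$, and the strictly complementary ones are $W>0$. An exact ALM step sends every $W<0$ to $0$. With penalty $\sigma$ and one gradient step of size $\eta$ per subproblem, the iteration becomes

$$
y^+=y-2\eta(W+\sigma y^2)y,\qquad W^+=W+\sigma(y^+)^2 .
$$

Now $W$ increases while $W^2+\frac{\sigma}{2\eta}y^2$ is conserved to leading order. The iterates therefore travel around the origin and stop at some $W>0$. We show that this behavior persists for (DSDP).

The main results are the following.

- For $r=1$, the exact ALM neither reaches nor converges to a strictly complementary multiplier, unless it starts at one (Proposition 3.1).

- With a fixed number of gradient steps per subproblem, every run that starts near a KKT point converges. Convergence to a KKT point is always linear, even if the limit violates strict complementarity (Theorem 4.4). Near a smooth boundary point of the dual optimal set, the limit obeys an explicit reflection law (Corollary 4.5).

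- With one spare column, the initial points that lead to a limit without strict complementarity have measure zero (Theorem 5.1). This is our main theorem.

- A safeguarded version converges globally and linearly to a strictly complementary KKT point with probability one (Theorem 6.1). For $r=1$, its rounded iterates have zero residual after finitely many steps (Corollary 6.2).

The closest earlier work is by Ding and Yang [5]. They ask whether a first-order method can select a strictly complementary solution, and they design a log-det Bregman method that does so and converges linearly. Their theorem needs no uniqueness, but each iteration diagonalizes $n\times n$ matrices. We show that the ordinary low-rank ALM has the selection property with an $n\times(r+1)$ factor and no barrier. For the Burer–Monteiro ALM, Ding, Lu, and Yang [3] prove linear convergence of gradient descent on the subproblems. They assume uniqueness and strict complementarity as we do, and they also require the multiplier to be close to a strictly complementary one. Theorems 5.1 and 6.1 show that truncation produces this localization. Strict complementarity of the limit is likewise assumed in [4, 11]. Kang [10] obtains eventual linear convergence of splitting methods from every initial point on rank-one Boolean relaxations.

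When the factor has a spare column, optimal multipliers without strict complementarity are *critical* in the sense of Izmailov and Solodov [9]. Critical multipliers tend to attract Newton-type methods, and the local ALM theory in [8] excludes them. Here they are almost never limits. Our measure-zero argument starts from the saddle-avoidance method of [12]. That method needs an unstable eigenvalue, which these points do not have. The planar model above is known from the theory of bifurcation without parameters [7].

Section 2 fixes notation, and Section 3 treats the exact ALM. Section 4 analyzes the truncated ALM, Section 5 proves the selection theorem, and Section 6 makes it global. Section 7 lists open questions.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\operatorname{Diag}(G)$ for the diagonal part of $G$. As in [14], let

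$$
\mathcal M=\{S\succeq0:\operatorname{diag}(S)=\mathbf 1\},\qquad \mathcal N_p=\{Y\in\mathbb R^{n\times p}:YY^\top\in\mathcal M\}.
$$

The orthogonal projector onto $T_Y\mathcal N_p$ is $P_Y(U)=U-\operatorname{Diag}(UY^\top)Y$. Let $\mathcal Q$ be the orthogonal projector onto $\mathcal L=\ker\mathcal A$, and let $D=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}b$. Then (DSDP) amounts to minimizing $\langle D,S+C\rangle$ over $S\in\mathcal M$ subject to $\mathcal Q(S+C)=0$. For a multiplier $W\in\mathcal L$, denoted $\widetilde X$ in [14], and a penalty $\sigma>0$, put

$$
\Phi_W(S)=\langle D+W,S+C\rangle+\tfrac\sigma2\|\mathcal Q(S+C)\|^2,\qquad \Psi_W(Y)=\Phi_W(YY^\top).
$$

The residual is $R(Y)=\mathcal Q(YY^\top+C)=\mathcal Q(YY^\top-S^\star)$, and the Riemannian gradient is

$$
\Gamma(Y,W):=\operatorname{grad}\Psi_W(Y)=2P_Y\big((D+W+\sigma R(Y))Y\big).
$$

The certificate map is $\mathscr C_S(G)=G-\operatorname{Diag}(GS)$. For $S=YY^\top$ and $S'$ in $\mathcal M$,

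$$
\mathscr C_S(G)Y=P_Y(GY),\qquad \langle\mathscr C_S(G),S'\rangle=\langle G,S'-S\rangle. \tag{2.1}
$$

Abbreviate $\mathscr C=\mathscr C_{S^\star}$ and $X(W)=\mathscr C(D+W)$, and define

$$
\begin{aligned}
\mathcal W&=\{W\in\mathcal L:X(W)S^\star=0\},\\
\Omega&=\{W\in\mathcal W:X(W)\succeq0\},\\
\Omega^\circ&=\{W\in\Omega:\operatorname{rank}X(W)=n-r\}.
\end{aligned}
$$

The KKT pairs are exactly the pairs $(S^\star,X(W))$ with $W\in\Omega$. Fix $W^\star\in\Omega^\circ$ with $X(W^\star)=X^\star$.

The affine space $\mathcal W$ is parallel to $\mathcal L_0=\{w\in\mathcal L:\mathscr C(w)S^\star=0\}$. Let $\mathcal L_1$ be the orthogonal complement of $\mathcal L_0$ in $\mathcal L$. For $p\ge r$, put

$$
\mathcal Y_p=\{Y\in\mathcal N_p:YY^\top=S^\star\},\qquad d(Y)=\operatorname{dist}(Y,\mathcal Y_p).
$$

If $w\in\mathcal L_0$, $\bar Y\in\mathcal Y_p$, and $Y=\bar Y+\Delta\in\mathcal N_p$, then (2.1) gives

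$$
\langle w,R(Y)\rangle=\langle\mathscr C(w),YY^\top\rangle=\langle\mathscr C(w)\Delta,\Delta\rangle. \tag{2.2}
$$

Growth bounds of the following type appear in [2, 3]. We include a proof because we need a constant independent of $p$.

**Lemma 2.1.** There is $c_0>0$ such that, for all $p\ge r$ and $Y\in\mathcal N_p$,

$$
\langle X^\star,YY^\top\rangle+\tfrac\sigma2\|R(Y)\|^2\ge c_0\,d(Y)^2 .
$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\operatorname{range}S^\star$. Put $S=YY^\top$ and $V=(I-\Pi)Y$. Strict complementarity gives $\|V\|^2=O(\langle X^\star,S\rangle)$.

The map $G\mapsto(\mathcal QG,\operatorname{diag}G)$ is injective on symmetric matrices with $G=\Pi G\Pi$. Otherwise $S^\star+tG$ would be another solution for small $t$. Take $G=\Pi S\Pi-S^\star$. Since $\|S-\Pi S\Pi\|\le2\sqrt n\|V\|$, we obtain $\|G\|=O(\|R(Y)\|+\|V\|)$.

Write $\Pi Y=(S^\star+G)^{1/2}Z$ with $ZZ^\top=\Pi$, so that $(S^\star)^{1/2}Z\in\mathcal Y_p$. The matrix $N=(S^\star+G)^{1/2}-(S^\star)^{1/2}$ solves $(S^\star+G)^{1/2}N+N(S^\star)^{1/2}=G$. Pairing this equation with $N$ gives $\|N\|=O(\|G\|)$. Finally, $d(Y)\le\|V\|+\|N\|$. ∎

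We also use the center-stable manifold theorem.

**Lemma 2.2** ([13, Theorem III.7])**.** Let $f$ be a smooth local diffeomorphism of $\mathbb R^N$ fixing $0$. Let $E^{cs}$ and $E^u$ be the spectral subspaces of $f'(0)$ for the eigenvalues of modulus at most $1$ and greater than $1$, respectively. There is a neighborhood of $0$ such that all points whose forward orbits stay in it lie on the graph of one $C^1$ map from a neighborhood of $0$ in $E^{cs}$ to $E^u$.

## 3. The exact ALM under a rank-one solution

In this section $S^\star=ss^\top$ with $s\in\{\pm1\}^n$. Then $\mathscr C(G)s=0$ for every $G$. Hence $\mathcal W=\mathcal L$, and $\Omega^\circ$ is open in $\mathcal L$. It is the union of the locking neighborhoods in [14, Theorem 6.1].

### 3.1. Why locking is out of reach

The exact ALM, with arbitrary penalties $\sigma_k>0$, is

$$
S^{k+1}\in\arg\min_{S\in\mathcal M}\Phi_{W^k}(S),\qquad W^{k+1}=W^k+\sigma_k\mathcal Q(S^{k+1}+C).
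$$

**Proposition 3.1.** If $W^0\notin\Omega^\circ$, then no iterate $W^k$ and no cluster point of $\{W^k\}$ lies in $\Omega^\circ$.

*Proof.* Since $\nabla\Phi_{W^k}(S^{k+1})=D+W^{k+1}$, the matrix $S^{k+1}$ minimizes $\langle D+W^{k+1},\cdot\rangle$ over $\mathcal M$. By (2.1),

$$
\langle X(W^{k+1}),S^{k+1}\rangle\le0. \tag{3.1}
$$

If $W^{k+1}\in\Omega^\circ$, this forces $S^{k+1}=ss^\top$, and hence $W^k=W^{k+1}\in\Omega^\circ$. By induction, the sequence stays in the closed set $\mathcal L\setminus\Omega^\circ$. ∎

Thus the exact ALM meets the convergence hypothesis of [14, Theorem 6.1] only if its first iteration already solves the problem. The proposition leaves open finite termination on the boundary of $\Omega$, but that can fail too.

**Example 3.2.** Let $a=(1,-2,1)^\top$, $\hat a=(2,-1,-1)^\top$, and $G=aa^\top-\hat a\hat a^\top$. Take $C=0$, $\mathcal L=\mathbb RG$, and $D=\frac12(aa^\top+\hat a\hat a^\top)$. Then $s=\mathbf 1$ and

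$$
X(tG)=(\tfrac12+t)aa^\top+(\tfrac12-t)\hat a\hat a^\top .
$$

If $W^{k+1}\in\Omega$, then (3.1) says that one row of a factor of $S^{k+1}$ is the average of the other two. The rows are unit vectors, so they coincide, and $W^k=W^{k+1}$. Consequently, if $W^0\notin\Omega$, no $X(W^k)$ is positive semidefinite.

### 3.2. Binary quadratic programs

Consider the minimization of $f(x)=x^\top Qx+c^\top x$ over $\{\pm1\}^q$. Its second-order relaxation is (DSDP) with $C=0$, with $b$ the multilinear coefficient vector of $f$, and with $S_{\alpha\alpha'}=y_{\alpha\triangle\alpha'}$. Here $\alpha,\alpha'$ range over the subsets of $\{1,\dots,q\}$ of size at most two. Part (i) below is a version for quadratic objectives of Kang's genericity result [10, Theorem 6.2].

**Proposition 3.3.**

(i) Assumptions 1.1 and 1.2 hold with $r=1$ for almost every $(Q,c)$ whose relaxation is tight.

(ii) For each $q\ge3$, there is a nonempty open set of such $(Q,c)$ on which $0\notin\Omega$.

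*Proof.* (i) The tight instances form a semialgebraic set. Almost all of them are therefore interior points of this set and have a unique minimizer. After changing signs, assume that the minimizer is $\mathbf 1$. Put $\phi=\sum_i(1-x_i)$. On the cube,

$$
q\phi=\tfrac12\sum_i(1-x_i)^2+\sum_{i<j}\Big(\tfrac12(1-x_ix_j)^2+\tfrac14\big((1-x_i)(1-x_j)\big)^2\Big).
$$

So $\phi$ has a positive semidefinite Gram matrix of rank $n-1$. For small $t>0$, the instance $f-t\phi$ is tight and is minimized at $\mathbf 1$. Since $S=I$ is strictly feasible, $f-t\phi-f(\mathbf 1)$ has a positive semidefinite Gram matrix. Adding the Gram matrix of $t\phi$ gives an optimal $X^\star$ of rank $n-1$, which also forces uniqueness of $S^\star$.

(ii) Take $f=-\sum_ix_i+\beta x_1x_2$ with $3/4<\beta<1$. Then

$$
f-f(\mathbf 1)=(1-\beta)\phi+\beta\Big((1-x_1)(1-x_2)+\sum_{i\ge3}(1-x_i)\Big),
$$

so the assumptions hold as in (i). Each set of size one or two equals $\alpha\triangle\alpha'$ for exactly $2q$ ordered pairs. Hence $D_{\alpha\alpha'}=b_{\alpha\triangle\alpha'}/(2q)$ off the diagonal. For the coefficient vector $a$ of $(x_1-x_2)(1+x_3+\dots+x_q)$,

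$$
a^\top X(0)a=-\sum_{\{\alpha,\alpha'\}}D_{\alpha\alpha'}(a_\alpha-a_{\alpha'})^2=\frac{2q-4(q-1)\beta}{2q}<0 .
$$

This inequality and the condition $W^\star\in\Omega^\circ$ both persist under small changes of $(Q,c)$. ∎

On these instances, Proposition 3.1 applies to the standard choice $W^0=0$ and to all its small perturbations.

## 4. The truncated ALM

Fix $p\ge r$, a penalty $\sigma>0$, a step size $\eta>0$, and an integer $\ell\ge1$. Let $\operatorname{nor}$ scale each row of a matrix to unit length.

**Algorithm 1 (truncated ALM).** Iterate the map $\mathcal T:(Y,W)\mapsto(Y^+,W^+)$ on $\mathcal N_p\times\mathcal L$ defined as follows.

1. Set $Y_0=Y$.
2. For $j=0,\dots,\ell-1$, set $Y_{j+1}=\operatorname{nor}(Y_j-\eta\Gamma(Y_j,W))$.
3. Set $Y^+=Y_\ell$ and $W^+=W+\sigma R(Y^+)$.

The rows to be normalized have length at least one, so $\mathcal T$ is real analytic. It fixes every point of $\mathcal F=\mathcal Y_p\times\mathcal W$. We call $\bar W\in\mathcal W$ *admissible* if the step size satisfies

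$$
\eta\,\big(2\|X(\bar W)\|_2+4\sigma n\big)<1 .
$$

### 4.1. Linearization

Fix an admissible $\bar W$ and put $\bar X=X(\bar W)$. For $\bar Y\in\mathcal Y_p$, define operators on $T_{\bar Y}\mathcal N_p$ by

$$
JU=\mathcal Q(\bar YU^\top+U\bar Y^\top),\qquad H_0U=2P_{\bar Y}(\bar XU),
$$

$$
H=H_0+\sigma J^*J,\qquad B=\eta\sum_{j=0}^{\ell-1}(I-\eta H)^j .
$$

For $\omega\in\mathcal L$ we have $J^*\omega=2\mathscr C(\omega)\bar Y$. Thus $\ker J^*=\mathcal L_0$ and $\operatorname{range}J=\mathcal L_1$. Admissibility gives $\eta\|H\|_2<1$.

Write $Y=\bar Y+\Delta$ and $W=\bar W+w+u$, with $w\in\mathcal L_0$ and $u\in\mathcal L_1$. Since $P_Y$ annihilates diagonal multiples of $Y$,

$$
\Gamma(Y,W)=2P_Y\big((\bar X+\mathscr C(w))\Delta+(u+\sigma R(Y))Y\big). \tag{4.1}
$$

The derivative of $\Gamma$ at $(\bar Y,\bar W)$ is therefore $(U,\omega)\mapsto HU+J^*\omega$. It follows that $A=\mathcal T'(\bar Y,\bar W)$ is given by

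$$
U^+=U-B(HU+J^*\omega),\qquad \omega^+=\omega+\sigma JU^+. \tag{4.2}
$$

Because $I-BH=(I-\eta H)^\ell$, the map $A$ is invertible and $M:=B^{-1}-H$ is positive definite. Define the seminorm

$$
|(U,\omega)|_{\bar Y}^2=\langle MU_1,U_1\rangle+\sigma^{-1}\|\omega_1\|^2,
$$

where $U_1$ and $\omega_1$ are the orthogonal projections of $U$ and $\omega$ onto $\operatorname{range}H$ and $\mathcal L_1$.

**Lemma 4.1.** If $\bar W\in\Omega$, there is $\rho<1$ such that $|Ax|_{\bar Y}\le\rho|x|_{\bar Y}$ for all $x$.

*Proof.* Here $H_0\succeq0$, so $\ker H=\{U:\bar XU=0,\ JU=0\}$ and $\operatorname{range}J^*\subseteq\operatorname{range}H$. Hence $A$ is the identity on $\ker H\times\mathcal L_0$ and preserves $\operatorname{range}H\times\mathcal L_1$. For $x=(U,\omega)$ in the latter space, (4.2) reads

$$
M(U-U^+)=H_0U^++J^*\omega^+,\qquad \sigma^{-1}(\omega-\omega^+)=-JU^+ .
$$

Pairing these equations with $U^+$ and $\omega^+$ yields

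$$
|x|_{\bar Y}^2-|Ax|_{\bar Y}^2=|x-Ax|_{\bar Y}^2+2\langle H_0U^+,U^+\rangle .
$$

If the right side vanishes, then $Ax=x$ and $H_0U=0$. This gives $JU=0$ and $J^*\omega=0$, so $x=0$. Compactness of the unit sphere finishes the proof. ∎

### 4.2. One-step estimates

The set $\mathcal Y_p$ is an orbit of the orthogonal group, and hence a compact manifold. Near it, the nearest-point map $\pi$ is smooth and $\nabla d^2(Y)=2(Y-\pi(Y))$. The derivative $\pi'(\bar Y)$ is the orthogonal projector onto $\{\bar Y\Theta:\Theta^\top=-\Theta\}$. From now on we use the base point $\bar Y=\pi(Y)$ and put

$$
d=\|\Delta\|,\qquad U=P_{\bar Y}\Delta,\qquad \epsilon=d+\|W-\bar W\|,\qquad \Gamma_j=\Gamma(Y_j,W),\qquad\gamma=\|\Gamma_0\| .
$$

All rows of $Y$ and $\bar Y$ are unit vectors, so both $U$ and $P_Y\Delta$ equal $\Delta+O(d^2)$. The estimates below hold for small $\epsilon$. Their constants may depend on $\bar W$ and the parameters. By orthogonal invariance, neither these constants nor $\rho$ depend on $\bar Y$.

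**Lemma 4.2.** For every admissible $\bar W\in\mathcal W$:

(i) $\Gamma_{j+1}=(I-\eta H)P_{\bar Y}\Gamma_j+O(\epsilon\|\Gamma_j\|)$ and $Y^+-Y=-BP_{\bar Y}\Gamma_0+O(\epsilon\gamma)$;

(ii) $\Psi_W(Y)-\Psi_W(Y^+)\ge\frac\eta2\sum_{j<\ell}\|\Gamma_j\|^2$;

(iii) $\pi(Y^+)-\pi(Y)=O(d^2+\gamma^2)$.

*Proof.* All inner iterates are within $O(\epsilon)$ of $\bar Y$. Thus $\Gamma_j=O(\epsilon)$ and $\Gamma_j=P_{\bar Y}\Gamma_j+O(\epsilon\|\Gamma_j\|)$. Consider the curve $t\mapsto\operatorname{nor}(Y_j-t\Gamma_j)$ for $0\le t\le\eta$. Its velocity is $-\Gamma_j+O(\|\Gamma_j\|^2)$. By Taylor's theorem, the gradient along it is $(I-tH)P_{\bar Y}\Gamma_j+O(\epsilon\|\Gamma_j\|)$. This gives (i) by induction on $j$.

Integrating along the curve shows that $\Psi_W$ decreases by at least $\eta(1-\frac\eta2\|H\|_2-O(\epsilon))\|\Gamma_j\|^2$. This proves (ii).

Since $\Gamma_j$ is a symmetric matrix times $Y_j$, it is orthogonal to $Y_j\Theta$ for every skew-symmetric $\Theta$. Also $Y_j-\bar Y=O(d+\gamma)$. Hence $\pi'(\bar Y)[Y^+-Y]=O((d+\gamma)\gamma)$. On the segment from $Y$ to $Y^+$, the derivative $\pi'$ differs from $\pi'(\bar Y)$ by $O(d+\gamma)$, and (iii) follows. ∎

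For $\bar W\in\Omega$, define

$$
h=|(U,W-\bar W)|_{\bar Y},\qquad \xi=h+d\epsilon,\qquad \mathcal E=\|W-\bar W\|^2+\frac{\sigma}{2\ell\eta}\,d^2 .
$$

The number $h$ measures the part of the error that the linearization contracts, and $\mathcal E$ is the energy. A superscript $+$ denotes evaluation at $(Y^+,W^+)$.

**Lemma 4.3.** For every admissible $\bar W\in\Omega$, we have $\gamma=O(\xi)$, $\bar X\Delta=O(\xi)$, and

$$
h^+\le\rho h+O(\epsilon h+\epsilon d), \tag{4.3}
$$

$$
\mathcal E^+-\mathcal E=O(\xi^2), \tag{4.4}
$$

$$
\langle W^\star-\bar W,\,W^+-W\rangle\ge\tfrac{\sigma c_0}{2}d^2-O(\xi^2). \tag{4.5}
$$

*Proof.* Put $R=R(Y)$ and $g=Y^+-Y$, and note that $d^2\le d\epsilon\le\xi$. Any linear function of $U$ that vanishes on $\ker H$ is $O(h)$. Since $R=JU+O(d^2)$, each of

$$
\bar X^{1/2}\Delta,\qquad R,\qquad u,\qquad (B-\ell\eta I)U
$$

is $O(\xi)$. By (4.1), $\Gamma_0=HU+J^*u+O(d\epsilon)$. Therefore $\gamma$, $g$, and $R^+$ are also $O(\xi)$.

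To prove (4.3), combine this expansion of $\Gamma_0$ with Lemma 4.2(i) and $R^+=JP_{\bar Y}(\Delta+g)+O((d+\xi)^2)$. The result is

$$
(Y^+-\bar Y,\,W^+-\bar W)=A(U,W-\bar W)+O(\epsilon h+\epsilon d).
$$

By Lemma 4.2(iii), the base point moves by $O(\epsilon h+\epsilon d)$ as well. The operator $U\mapsto M^{1/2}U_1$ is a fixed polynomial in $H$, because the spectrum of $H$ does not depend on $\bar Y$. Its composition with $P_{\bar Y}$ is thus Lipschitz in $\bar Y$. Lemma 4.1 now gives (4.3).

For (4.4), Lemma 4.2(i) yields

$$
(d^+)^2-d^2=2\langle\Delta,g\rangle+O(\xi^2)=-2\langle BU,\Gamma_0\rangle+O(\xi^2)=-2\ell\eta\langle\Delta,\Gamma_0\rangle+O(\xi^2).
$$

The argument of $P_Y$ in (4.1) is $O(\xi)$, and $P_Y\Delta=\Delta+O(\xi)$. Hence

$$
\langle\Delta,\Gamma_0\rangle=2\|\bar X^{1/2}\Delta\|^2+2\langle\mathscr C(w)\Delta,\Delta\rangle+\langle u+\sigma R,\,Y\Delta^\top+\Delta Y^\top\rangle+O(\xi^2).
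$$

The first term is $O(\xi^2)$. So is the third, because $\mathcal Q(Y\Delta^\top+\Delta Y^\top)=R+\mathcal Q(\Delta\Delta^\top)$. The second equals $2\langle w,R\rangle$ by (2.2). Thus

$$
(d^+)^2-d^2=-4\ell\eta\langle w,R\rangle+O(\xi^2).
$$

Identity (2.2) also gives $\langle w,R^+-R\rangle=\langle\mathscr C(w)g,2\Delta+g\rangle=O(\xi^2)$. Consequently,

$$
\|W^+-\bar W\|^2-\|W-\bar W\|^2=2\sigma\langle w+u,R^+\rangle+\sigma^2\|R^+\|^2=2\sigma\langle w,R\rangle+O(\xi^2).
$$

The two terms in $\langle w,R\rangle$ cancel in $\mathcal E^+-\mathcal E$, which proves (4.4).

Finally, apply (2.2) to $W^\star-\bar W\in\mathcal L_0$ and use Lemma 2.1:

$$
\langle W^\star-\bar W,R^+\rangle=\langle X^\star,Y^+(Y^+)^\top\rangle-\|\bar X^{1/2}(\Delta+g)\|^2\ge c_0(d^+)^2-O(\xi^2).
$$

Since $(d^+)^2\ge\frac12d^2-\|g\|^2$, this proves (4.5). ∎

### 4.3. Local convergence and reflection

A subscript $k$ now denotes evaluation at the iterate $(Y^k,W^k)$.

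**Theorem 4.4 (Local convergence).** Let $\bar W\in\Omega$ be admissible. Every run of Algorithm 1 with sufficiently small $\epsilon_0$ converges to a point $(Y^\infty,W^\infty)\in\mathcal F$ and satisfies

$$
\sup_k\epsilon_k=O(\epsilon_0),\qquad\sum_kd_k^2=O(\epsilon_0),\qquad\sum_k\xi_k^2=O(h_0^2+\epsilon_0^3), \tag{4.6}
$$

$$
\|W^\infty-\bar W\|^2=\mathcal E_0+O(h_0^2+\epsilon_0^3). \tag{4.7}
$$

Every run that converges to a point of $\mathcal Y_p\times\{\bar W\}$ does so R-linearly.

*Proof.* Suppose that $e=\max_{k\le N}\epsilon_k$ is below a small threshold. All sums in this paragraph run over $k\le N$, and all constants are independent of $N$. By (4.3), $h_{k+1}\le\frac{1+\rho}2h_k+O(e\,d_k)$. Taking $\ell^2$ norms gives

$$
\sum\xi_k^2=O\Big(h_0^2+e^2\sum d_k^2\Big).
$$

The left side of (4.5) telescopes, and $\epsilon_{N+1}=O(e)$. Hence $\sum d_k^2=O(e+\sum\xi_k^2)$. If the threshold is small enough, these two bounds imply

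$$
\sum d_k^2=O(e),\qquad\sum\xi_k^2=O(h_0^2+e^3).
$$

By (4.4), $\mathcal E_k=\mathcal E_0+O(h_0^2+e^3)$ for $k\le N$. Since $\mathcal E$ is comparable to $\epsilon^2$ and $h_0=O(\epsilon_0)$, we get $e^2=O(\epsilon_0^2+e^3)$, and so $e=O(\epsilon_0)$. For small $\epsilon_0$, it follows that $\epsilon_{N+1}$ is again below the threshold. Induction on $N$ proves (4.6).

In particular, $d_k\to0$ and $u_k\to0$. By (2.2), $w_{k+1}-w_k=O(d_{k+1}^2)$, so $w_k$ converges. By Lemma 4.2(iii), $\pi(Y^k)$ converges. The run therefore converges to a point of $\mathcal F$, and summing (4.4) gives (4.7).

Now suppose that $\epsilon_k\to0$. Apply (4.7) to the run started at a large index $k$. Its left side vanishes, so $\epsilon_k^2=O(h_k^2+\epsilon_k^3)$, that is, $\epsilon_k=O(h_k)$. Then (4.3) becomes $h_{k+1}\le(\rho+o(1))h_k$. Thus $\epsilon_k$ decays geometrically. By Lemma 4.2(iii), so does $\pi(Y^k)-Y^\infty$. ∎

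For $W\in\mathcal W$, let $\lambda(W)$ be the smallest eigenvalue of $X(W)$ on $\ker S^\star$. Then $\Omega^\circ=\{\lambda>0\}$.

**Corollary 4.5 (Reflection law).** Let $p>r$, and let $\bar W\in\Omega$ be admissible. Suppose that $\ker\bar X\cap\ker S^\star$ is spanned by a unit vector $v$. Define $\Lambda\in\mathcal L_0$ by $\langle\Lambda,w'\rangle=v^\top\mathscr C(w')v$ for $w'\in\mathcal L_0$. Fix $\bar Y\in\mathcal Y_p$, $0\ne\zeta\in\ker\bar Y$, and $w\in\mathcal L_0$, and start from

$$
Y^0=\operatorname{nor}(\bar Y+t\,v\zeta^\top),\qquad W^0=\bar W+tw .
$$

Then $\Lambda\ne0$ and, as $t\downarrow0$,

$$
\lambda(W^\infty)=\sqrt{\lambda(W^0)^2+\kappa t^2}+O(t^2),\qquad \kappa=\frac{\sigma\|\Lambda\|^2\|\zeta\|^2}{2\ell\eta}.
$$

*Proof.* We have $\langle\Lambda,W^\star-\bar W\rangle=v^\top X^\star v>0$, so $\Lambda\neq0$. Since the eigenvalue $\lambda(\bar W)=0$ is simple on $\ker S^\star$,

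$$
\lambda(W)=\langle\Lambda,W-\bar W\rangle+O(\|W-\bar W\|^2).
$$

The direction $v\zeta^\top$ lies in $\ker H$ and is normal to $\mathcal Y_p$. Therefore $d_0=t\|\zeta\|+O(t^2)$ and $h_0=O(t^2)$. By (4.6) and the Cauchy–Schwarz inequality, $\sum d_k\xi_k=O(t^2)$.

Up to an error $O(\xi_k)$, the columns of $\Delta_k$ lie in $\ker\bar X$. By (2.2), the $\mathcal L_0$-component of $R(Y^k)$ is thus $\|\Delta_k^\top v\|^2\Lambda+O(d_k\xi_k)$. Hence $W^\infty-W^0=a\Lambda+O(t^2)$ with $a\ge0$. In (4.7), the components orthogonal to $\Lambda$ cancel up to $O(t^3)$, which leaves

$$
\langle\Lambda,W^\infty-\bar W\rangle^2=t^2\big(\langle\Lambda,w\rangle^2+\kappa\big)+O(t^3).
$$

Since $a\ge0$ and $\kappa>0$, the negative square root is excluded for small $t$. ∎

To first order, an initial negative eigenvalue is replaced by a positive one of larger magnitude.

## 5. Selection of strict complementarity

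**Theorem 5.1 (Selection).** Let $p>r$. There is a set $\mathcal Z_p\subset\mathcal N_p\times\mathcal L$ of measure zero with the following property. If a run of Algorithm 1 starts outside $\mathcal Z_p$ and converges to $(\bar Y,\bar W)\in\mathcal F$ with $\bar W$ admissible, then

$$
X(\bar W)\succeq0,\qquad\operatorname{rank}X(\bar W)=n-r,
$$

and the convergence is R-linear.

In particular, for every admissible $\bar W\in\Omega$, almost every run started near $\mathcal Y_p\times\{\bar W\}$ converges R-linearly to a strictly complementary KKT pair.

*Proof.* Call $(\bar Y,\bar W)\in\mathcal F$ *bad* if $\bar W$ is admissible and $\bar W\notin\Omega^\circ$. We may assume that a bad point exists. The analytic map $\mathcal T$ has an invertible derivative there, and $\mathcal N_p\times\mathcal L$ is connected because $p\ge2$. The critical points of $\mathcal T$ therefore form a null set, and preimages of null sets under $\mathcal T$ are null. So it suffices to find a null set that is visited by every run converging to a bad point.

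At a bad point, choose a unit vector $v\in\ker S^\star$ with $\bar Xv=\lambda v$, where $\lambda=\lambda(\bar W)\le0$. For $\zeta\in\ker\bar Y$, the matrix $U=v\zeta^\top$ satisfies $U\bar Y^\top=0$. Hence $U$ is tangent to $\mathcal N_p$, $JU=0$, and $HU=2\lambda U$. By (4.2),

$$
A(U,0)=(1-2\eta\lambda)^\ell\,(U,0). \tag{5.1}
$$

These vectors form a space of dimension $p-r$ that is orthogonal to the tangent space of $\mathcal F$.

*Case 1: $\lambda<0$.* The eigenvalue in (5.1) exceeds $1$. By Lemma 2.2, the bad point has an open neighborhood in which only a null set of points can remain forever. Countably many such neighborhoods cover all bad points of this type. A run converging to such a point eventually remains in one of them, and so visits the corresponding null set.

*Case 2: $\lambda=0$.* There is now no unstable eigenvalue. However, Theorem 4.4 shows that every run converging to such a point has error $O(\theta^k)$ for some rational $\theta\in(0,1)$. We create an unstable direction by rescaling the error at this rate.

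Fix $\theta$ and a bad point of this type. Choose a smooth chart in $\mathbb R^N$, centered at the point, in which $\mathcal F$ is a linear subspace $F$. Near the origin of $F\times\mathbb R^N\times\mathbb R$, define

$$
\widehat{\mathcal T}(a,e,t)=\Big(a,\ \theta^{-1}\int_0^1\mathcal T'(a+\tau te)\,e\,d\tau,\ \theta t\Big).
$$

Since $\mathcal T(a)=a$, the relation $\widehat{\mathcal T}(a,e,t)=(a,e^+,t^+)$ implies $\mathcal T(a+te)=a+t^+e^+$.

The derivative $\widehat{\mathcal T}'(0)$ is block diagonal with invertible blocks $I$, $A/\theta$, and $\theta$. Its center-stable subspace is $F\times E_\theta\times\mathbb R$, where $E_\theta$ is the spectral subspace of $A$ for the eigenvalues of modulus at most $\theta$. By (5.1), the eigenvalue $1$ of $A$ has multiplicity at least $\dim F+p-r$. Therefore

$$
\dim F+\dim E_\theta\le N-(p-r)<N. \tag{5.2}
$$

Apply Lemma 2.2 to $\widehat{\mathcal T}$. Let $\psi$ be the resulting $C^1$ map, and choose $t_0>0$ such that the resulting neighborhood contains $\{\|a\|,\|e\|,|t|\le t_0\}$. By (5.2), the set

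$$
\mathcal G=\big\{a+t_0\big(e'+\psi(a,e',t_0)\big):(a,e')\in F\times E_\theta,\ (a,e',t_0)\in\operatorname{dom}\psi\big\}
$$

is null.

Suppose that a run $z^k$ converges to $a\in F$, with $\|a\|<t_0$ and $\|z^k-a\|\le c\,\theta^k$ for large $k$. Take $K$ so large that, in addition, $c\,\theta^K\le t_0^2$. For $k\ge K$, put

$$
t_k=t_0\theta^{k-K},\qquad e_k=(z^k-a)/t_k .
$$

Then $(a,e_k,t_k)$ is an orbit of $\widehat{\mathcal T}$ with $\|e_k\|\le t_0$. Hence $z^K\in\mathcal G$.

For each rational $\theta$, countably many of the sets $\{a\in F:\|a\|<t_0\}$ cover the bad points with $\lambda=0$. The union of all the corresponding sets $\mathcal G$ is the required null set.

Linear convergence follows from Theorem 4.4. So does the last assertion, because admissibility is an open condition in $\mathcal W$. ∎

**Remark 5.2.** The spare column cannot be dropped. If $p=r=1$, then $\mathcal N_1$ is finite and $(s,W)$ is a fixed point for every $W\in\mathcal L$, whether or not $W$ is optimal.

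**Remark 5.3.** The unit diagonal is not needed in Sections 4 and 5. For an SDP without this constraint, replace $\mathcal N_p$ by $\mathbb R^{n\times p}$, and replace $P_Y$, $\operatorname{nor}$, and $\mathscr C_S$ by identity maps. In the definition of admissibility, replace $n$ by $\operatorname{Tr}S^\star$. Lemma 2.1 then holds on bounded sets, which is all that these sections use, and the proofs are otherwise unchanged.

## 6. Global convergence and residue diving

We now add an acceptance test with a *constant* tolerance $\nu$. When the test fails, we fall back on an accurate step of the kind analyzed in [14, Section 5.2]. The gradient part of the test is a relative error criterion, in the spirit of [6]. For a candidate $Y^+$ at iteration $k$, write

$$
S^+=Y^+(Y^+)^\top,\qquad W^+=W^k+\sigma R(Y^+),\qquad X^+=\mathscr C_{S^+}(D+W^+),
$$

and let $\delta_k=\Psi_{W^k}(Y^k)-\Psi_{W^k}(Y^+)$. Note that $2X^+Y^+=\Gamma(Y^+,W^k)$.

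**Algorithm 2 (safeguarded truncated ALM).** The input consists of $\sigma,\eta,\nu>0$, an integer $\ell\ge1$, a width $p_0$ with $r<p_0\le n+1$, and a positive summable sequence $\{\tau_k\}$. Draw $(Y^0,W^0)$ from any density on $\mathcal N_{p_0}\times\{W\in\mathcal L:\|W\|\le1\}$. For $k=0,1,\dots$, do the following.

1. Compute $(Y^+,W^+)=\mathcal T(Y^k,W^k)$.
2. If $X^+\succeq-\nu I$ and $\|2X^+Y^+\|^2\le\nu\delta_k$, set $(Y^{k+1},W^{k+1})=(Y^+,W^+)$.
3. Otherwise, find a new candidate $Y^+\in\mathcal N_p$, with $p_0\le p\le n+1$, such that $X^+\succeq-\tau_kI$. Draw $(Y^{k+1},W^{k+1})$ uniformly from the points of $\mathcal N_p\times\mathcal L$ within distance $\tau_k$ of $(Y^+,W^+)$.

Step 3 is always possible, since a minimizer of $\Phi_{W^k}$ has $X^+\succeq0$ [14, Lemma 3.1]. Any measurable rule may be used to find the candidate. Put $S^k=Y^k(Y^k)^\top$ and $X^k=\mathscr C_{S^k}(D+W^k)$.

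**Theorem 6.1 (Global convergence).** Let $\nu<c_0/4$. There is $\bar\eta>0$, depending only on the problem data, $\sigma$, and $\{\tau_k\}$, such that the following holds whenever $\eta<\bar\eta$ and $\ell>2/(\eta\nu)$.

(i) Step 3 is executed only finitely many times.

(ii) With probability one, $(S^k,X^k)$ converges R-linearly to a strictly complementary KKT pair.

*Proof.* Let $f^\star$ be the optimal value, and define

$$
\mathcal V(Y,W)=\tfrac1{2\sigma}\|W-W^\star\|^2+\tfrac18\big(\Psi_W(Y)-f^\star\big).
$$

We have $\Psi_W(Y)-f^\star=\langle X^\star,YY^\top\rangle+\langle W-W^\star,R(Y)\rangle+\frac\sigma2\|R(Y)\|^2$. Hence $\mathcal V\ge\frac7{16\sigma}\|W-W^\star\|^2$.

Let $Y^+$ be the final candidate of iteration $k$, and put $R^+=R(Y^+)$ and $d^+=d(Y^+)$. By (2.1),

$$
\langle W^+-W^\star,R^+\rangle=-\langle X^+,S^\star\rangle-\langle X^\star,S^+\rangle .
$$

Also $\Psi_{W^+}(Y^+)=\Psi_{W^k}(Y^+)+\sigma\|R^+\|^2$. These identities and Lemma 2.1 give

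$$
\begin{aligned}
\mathcal V(Y^k,W^k)-\mathcal V(Y^+,W^+)&=\tfrac{3\sigma}8\|R^+\|^2+\langle X^\star,S^+\rangle+\langle X^+,S^\star\rangle+\tfrac18\delta_k\\
&\ge\tfrac34c_0(d^+)^2+\langle X^+,S^\star\rangle+\tfrac18\delta_k .
\end{aligned}
$$

In Step 2, write $S^\star=(Y^+-\Delta)(Y^+-\Delta)^\top$ with $\|\Delta\|=d^+$. Since $\langle X^+,S^+\rangle=0$, the acceptance test gives

$$
\langle X^+,S^\star\rangle=-\langle2X^+Y^+,\Delta\rangle+\langle X^+\Delta,\Delta\rangle\ge-\sqrt{\nu\delta_k}\,d^+-\nu(d^+)^2\ge-\tfrac18\delta_k-3\nu(d^+)^2 .
$$

In Step 3, we have $\langle X^+,S^\star\rangle\ge-n\tau_k$, and convexity of $\Phi_{W^k}$ gives $\delta_k\ge\langle X^+,S^k\rangle\ge-n\tau_k$. The random perturbation changes $\mathcal V$ by $O(\tau_k(1+\mathcal V(Y^+,W^+)))$. In both cases,

$$
\mathcal V_{k+1}\le(1+K\tau_k)\mathcal V_k+K\tau_k-3(c_0/4-\nu)(d^+)^2,
$$

where $K$ depends only on the data, $\sigma$, and $\sup_k\tau_k$. Thus $\sum_kd(Y^k)^2<\infty$, and $\{W^k\}$ stays in a ball that does not depend on $\eta$, $\ell$, or $\nu$. Choose $\bar\eta$ so that all points of $\mathcal W$ in this ball are admissible.

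We next show that $W^k$ converges. We have $\delta_k\ge-n\tau_k$ and

$$
\delta_k=\Psi_{W^k}(Y^k)-\Psi_{W^{k+1}}(Y^{k+1})+\sigma\|R^+\|^2+O(\tau_k).
$$

Since $R^+=O(d^+)$, it follows that $\sum_k|\delta_k|<\infty$. Consequently $X^+Y^+\to0$. In Step 2 this follows from the test, and in Step 3 from $\|(X^++\tau_kI)^{1/2}Y^+\|^2=n\tau_k$. So all cluster points of $\{W^k\}$ lie in $\mathcal W$, and they share the same $\mathcal L_1$-component. By (2.2), the $\mathcal L_0$-components of the increments are $O((d^+)^2+\tau_k)$, which is summable. Hence $W^k$ converges to an admissible $\bar W\in\mathcal W$.

Suppose that Step 3 is executed infinitely often. Then $X(\bar W)\succeq0$, so the candidate of Step 1 passes the eigenvalue test for all large $k$. Only finitely many widths occur, so Lemma 4.2 applies for all large $k$. Since $0\prec I-\eta H\preceq I$, part (i) of that lemma gives $\|\Gamma_{j+1}\|\le(1+o(1))\|\Gamma_j\|$. By part (ii), the candidate of Step 1 then satisfies

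$$
\|2X^+Y^+\|^2=\|\Gamma_\ell\|^2\le\frac{2+o(1)}{\ell\eta}\,\delta_k\le\nu\delta_k .
$$

It is therefore accepted for all large $k$. This contradiction proves (i).

After the last random draw, the sequence is a run of Algorithm 1. By Lemma 4.2(ii), $\gamma_k^2\le2\delta_k/\eta$ for large $k$, so $\sum_k\gamma_k^2<\infty$. Lemma 4.2(iii) then shows that $Y^k$ converges to a point of $\mathcal Y_p$. With probability one, none of the countably many possible draws lies in the relevant null set $\mathcal Z_p$. Theorem 5.1 now proves (ii). ∎

**Corollary 6.2 (Residue diving).** In the setting of Theorem 6.1, let $r=1$, and let $s^k$ be the vector of signs of the first column of $S^k$. With probability one, for all large $k$,

$$
s^k(s^k)^\top=S^\star\qquad\text{and}\qquad W^k\in\Omega^\circ .
$$

The rounded matrix $\widehat S=s^k(s^k)^\top$ and its certificate $\mathscr C_{\widehat S}(D+W^k)$ then form an exact KKT pair, of ranks $1$ and $n-1$. Moreover, an exact ALM step from $W^k$ returns $S^\star$ for every penalty.

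*Proof.* We have $S^k\to ss^\top$, and $W^k$ converges to a point of the open set $\Omega^\circ$. The last statement is [14, Theorem 6.1]. ∎

By Proposition 3.3, the corollary covers almost every BQP with a tight second-order relaxation. It also covers Example 3.2, where the exact ALM started outside $\Omega$ never produces an optimal multiplier.

## 7. Conclusions and future work

Under a rank-one solution, exact subproblem solves keep the ALM out of the region where it would lock. A fixed number of warm-started gradient steps and one spare column carry it into that region. More generally, they select a strictly complementary multiplier whenever the solution is unique and such a multiplier exists.

Several questions remain open.

- *Other inner solvers.* The implementation in [14] uses a trust-region solver, adaptive penalties, and rank reduction. Our theorems do not cover these features. They prove the observed behavior for the gradient version of the method.

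- *Nonunique solutions.* We do not know whether Theorem 5.1 holds without uniqueness when $p$ exceeds the largest optimal rank.

- *Quantitative bounds.* We give no bound on the number of safeguard calls, and no bound better than $n+1$ on the width that they need. Bounds on the time of the dive and on the distribution of the limiting gap $\lambda(W^\infty)$ are also missing.
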